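# Safe distributed generalized Nash equilibrium seeking with general dynamical players: an exact solvability condition and the sharp speed limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when players with general linear dynamics can reach a generalized Nash equilibrium (GNE) without ever violating their coupled convex constraints. The only obstruction is a *blocking zero*: a positive real zero of the plant whose output direction is an outward normal of the constraint set. If there is none, an explicit neighbor-to-neighbor controller is safe and converges to the exact variational GNE from every feasible rest state, the boundary included. No condition on relative degrees, minimum phase or constraint rank is needed. If there is one, some face of the constraint set cannot be left safely with bounded states. The best settling time from distance $\varepsilon$ to the boundary is then $(1/z_*+o(1))\ln(1/\varepsilon)$ in the worst case, where $z_*$ is the smallest blocking zero, and distributed controllers attain this constant. Finally, we obtain safe and exact seeking for nonlinear players that start from strictly feasible rest states.

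## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, players minimize their own costs under constraints that they share [1]. When the decisions are outputs of physical systems, these constraints must also hold during the transient. The boundary of the constraint set is of particular concern. An equilibrium with an active constraint lies on it, so the players must start from it whenever the game changes.

Primal-dual methods [2,3] satisfy the coupled constraints only asymptotically. The penalty method of [4] is safe for a class of passive players and reaches an approximate GNE. Safe flows based on control barrier functions (CBFs) were developed for variational inequalities [5] and network optimization [6]. Meng, Li and Pavel [7] brought this approach to games. They obtain safe and exact seeking for multi-integrators of a common order, under affine constraints of full row rank, with multipliers that solve coupled quadratic programs at each instant. They leave the case of general linear or nonlinear players open.

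This case is delicate even for a single plant. A CBF filter can make the internal state diverge, and the conditions that exclude this in [8] are of minimum-phase type. Static linear feedbacks that stabilize and obey high-order CBF inequalities are characterized in [9]. The safe feedback optimization scheme of [10] is shown to converge locally to interior optima. Reference governors slow down a set-point according to the available margin [11], and have been used for distributed output agreement [12].

On the other hand, real unstable zeros are known to restrict one-sided motion. They appear in the open-loop test for controllability under conic constraints of Heemels and Camlibel [13]. They decide whether a scalar plant admits a monotone step response [14,15], and they force a trade-off between undershoot and settling time [16]. Our lower bound uses the integral identity behind that trade-off. The main work lies in the converse, which must be causal and distributed, must handle a multivariable convex set, and must operate with no margin.

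We make three contributions.

1. We give a necessary and sufficient condition for safe GNE seeking with heterogeneous linear players (Theorem 2). Whenever a central planner can succeed from all feasible rest states, so can a distributed controller with no algebraic loop.
2. When the condition fails, we find the exact leading constant of the worst-case settling time. It is the same for centralized and distributed control (Theorems 1 and 3).
3. We obtain safe and exact seeking for nonlinear players that can track slowly varying set-points (Theorem 4).

Section 2 formulates the problem and Section 3 derives the limits. Sections 4 and 5 give the designs without and with blocking zeros. Section 6 treats nonlinear players, Section 7 gives examples, and Section 8 concludes.

*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the 1-norm. $\mathbb B(y,\varrho)$ is a closed ball, $\operatorname{sat}_\sigma$ is the projection onto $\mathbb B(0,\sigma)$, and $\Pi$ is the projection onto the constraint set. $[\cdot]_+$ is the entrywise positive part, $\mathbf e_l$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. For a cone $\mathcal K$, $\mathcal K[\omega]$ is the set of polynomials with coefficients in $\mathcal K$. Dropping the player index means stacking vectors or forming block-diagonal matrices.

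## 2 Preliminaries and game setup

### 2.1 Preliminary concepts

*Lags.* Signals are defined on $\mathbb R$ and equal a constant *past value* for $t<0$. For $a>0$, let
$$(\omega y)(t)=\int_0^\infty ae^{-a\tau}y(t-\tau)\,d\tau .$$
This is the filter $a/(s+a)$, initialized at the past value of $y$. It is an average, so if $y$ takes values in a closed convex set, so does $\omega y$. If $y$ is locally Lipschitz on $\mathbb R$, then $\omega$ commutes with differentiation and
$$(1-\omega)y=a^{-1}\omega\dot y. \tag{1}$$

*Communication.* The players $i\in\mathcal I=\{1,\dots,N\}$ communicate over a connected undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. Fix a spanning tree with root $1$ and height $D_0$, and let $D=2D_0+1$. The next lemma is a continuous-time form of the familiar gather-and-distribute scheme.

**Lemma 1.** Let each player $j$ hold a signal $y_j$ with past value zero. Then every player can obtain $\omega^D\sum_jy_j$ through linear filters that read only the states of neighbors.

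*Proof.* Let $W\mathbf e_j$ be the coordinate vector of the parent of $j$, with $W\mathbf e_1=\mathbf e_1$. Apply to $y$ the filter $\omega$, then $D_0$ times $\omega W$, then $D_0$ times $\omega W^\top$. Each stage uses only tree edges. Since $W^{D_0}=\mathbf e_1\mathbf 1^\top$, the cascade equals $\omega^D\mathbf 1\mathbf 1^\top$. □

Padding with zeros, the same relay delivers $\omega^Dy$ for a stacked vector $y$.

### 2.2 Game setup

Player $i$ has decision $x_i\in\mathbb R^{n_i}$, with $n=\sum_in_i$, and solves
$$\min_{x_i}\ J_i(x_i,x_{-i})\quad\text{s.t.}\quad x\in\mathcal X=\Big\{x:\sum_{j\in\mathcal I}g_j(x_j)\le0\Big\}.$$

**Assumption 1.** The components of each $g_i$ are convex with locally Lipschitz gradients. There is a Slater point $\bar x$, and $\mathbb B(\bar x,\varrho)\subset\mathcal X$ with $\varrho>0$. Either all $g_i$ are affine or $\mathcal X$ is compact.

**Assumption 2.** The pseudo-gradient $F=\operatorname{col}\{\nabla_{x_i}J_i\}$ is $\mu$-strongly monotone and $\theta$-Lipschitz.

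The variational GNE (v-GNE) is the unique $x^*\in\mathcal X$ with $F(x^*)^\top(x-x^*)\ge0$ for all $x\in\mathcal X$. Let $\mathcal K=\{d:\mathcal X+d\subset\mathcal X\}$ be the recession cone of $\mathcal X$, and let $\mathcal K^\circ$ be its polar cone. If $\mathcal X=\{x:Gx\le H\}$, then $\mathcal K^\circ=\{G^\top\lambda:\lambda\ge0\}$. If $\mathcal X$ is compact, then $\mathcal K^\circ=\mathbb R^n$. In both cases $w^\top x$ attains a maximum over $\mathcal X$ for every $w\in\mathcal K^\circ$.

We will use the following fact. For $0\le\varsigma\le1$,
$$\varsigma\operatorname{dist}(q,\mathcal X)+\|y\|\le(1-\varsigma)\varrho\quad\Longrightarrow\quad\bar x+\varsigma(q-\bar x)+y\in\mathcal X. \tag{2}$$
Indeed, the point on the right belongs to $\varsigma\Pi q+(1-\varsigma)\mathbb B(\bar x,\varrho)$.

Until Section 6, the decisions are outputs of linear systems
$$\dot\xi_i=A_i\xi_i+B_iu_i,\qquad x_i=C_i\xi_i. \tag{3}$$
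A *rest state* is a state $\xi^0$ with $A\xi^0+Bu^0=0$ for some $u^0$. It is *feasible* if $x^0=C\xi^0\in\mathcal X$.

**Assumption 3.** Each $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-sI&B_i\\ C_i&0\end{bmatrix}$ has full row rank at $s=0$.

This says only that each player can be stabilized at any desired decision.

**Problem 1.** Design the inputs so that:

- **(O1)** $x(t)\in\mathcal X$ for all $t\ge0$;
- **(O2)** $\xi$ is bounded and $x(t)\to x^*$;
- **(O3)** each player runs a finite-dimensional, time-invariant, locally Lipschitz controller that reads only its own plant state, its own partial gradient and the controller states of its neighbors.

Controller parameters may be computed offline. For $\eta>0$, the *settling time* $T_\eta$ is the first time after which $\|x-x^*\|\le\eta$ holds permanently.

As in [7], the game is solved in auxiliary variables. Here these variables need not be feasible.

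**Definition 1.** A *reference* consists of piecewise continuous signals $r_i(t)\in\mathbb R^{n_i}$ and $\rho_i(t)\ge0$, known to player $i$, such that $\operatorname{dist}(r,\mathcal X)\le\sum_i\rho_i$. It is *convergent* if $r\to x^*$ and $\rho\to0$.

In the setting of [7], the full- and partial-information dynamics of that paper give convergent references with $\rho=0$. An explicit full-information reference is given by a standard primal-dual flow with projected output (cf. [17]). With $L=\mathcal L\otimes I$ and $g(r)=\operatorname{col}\{g_i(r_i)\}$, it reads
$$\dot r=-F(r)-\tfrac{\partial g}{\partial r}(r)^\top\lambda,\qquad\dot\zeta=L\lambda,\qquad\dot\phi=\lambda-\phi+g(r)-L\zeta-L\lambda, \tag{4}$$
where $\lambda=[\phi]_+$. By the error bounds of Hoffman [18] and Robinson [19], Assumption 1 gives a constant $c_{\mathcal X}$ with $\operatorname{dist}(r,\mathcal X)\le c_{\mathcal X}\|[\sum_ig_i(r_i)]_+\|$ for all $r$.

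**Lemma 2.** Under Assumptions 1 and 2, any solution of (4), with $\rho_i=c_{\mathcal X}\|[g_i(r_i)-(L\zeta)_i]_+\|$, is a convergent reference.

*Proof.* The distance bound follows from $\sum_i(L\zeta)_i=0$, whatever $F$ is. Let $\lambda^*$ stack $N$ copies of a multiplier of $x^*$. Choose $\zeta^*$ with $g(x^*)-L\zeta^*=\mathbf 1\otimes\frac1N\sum_ig_i(x_i^*)$. This vector is nonpositive and orthogonal to $\lambda^*$. Let
$$V=\tfrac12\|r-x^*\|^2+\tfrac12\|\zeta-\zeta^*\|^2+\tfrac12\|\lambda-\lambda^*\|^2+\lambda^{*\top}(\lambda-\phi).$$
All four terms are nonnegative, and $V$ is continuously differentiable with $\nabla_\phi V=\lambda-\lambda^*$. Strong monotonicity and convexity give
$$(r-x^*)^\top\dot r\le-\mu\|r-x^*\|^2-(\lambda-\lambda^*)^\top(g(r)-g(x^*)).$$
Moreover, $(\lambda-\lambda^*)^\top(\lambda-\phi)\le0$ and $(\lambda-\lambda^*)^\top(g(x^*)-L\zeta^*)\le0$. Hence $\dot V\le-\mu\|r-x^*\|^2-\lambda^\top L\lambda$.

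So $r,\zeta,\lambda$ are bounded, and then so is $\phi$. By LaSalle's principle, $r=x^*$ and $L\lambda=0$ on the limit set. Along any solution in that set, $g(r)-L\zeta$ is constant and $\dot\phi\ge g(r)-L\zeta$. Boundedness forces $g(r)-L\zeta\le0$ there, so $\rho\to0$. □

## 3 Blocking zeros and the limits of safe GNE seeking

**Definition 2.** A real number $z>0$ is a *blocking zero* if there are a unit vector $w\in\mathcal K^\circ$ and a vector $\pi$ with
$$\pi^\top(A-zI)+w^\top C=0,\qquad\pi^\top B=0. \tag{5}$$
By Assumption 3 there are finitely many. Let $z_*$ be the smallest, with $z_*=\infty$ if there is none.

**Remark 1.** For compact $\mathcal X$, every positive real zero of every player is blocking. For scalar decisions and $\mathcal X=\{Gx\le H\}$, a number $z>0$ is blocking exactly when, for some $\lambda\ge0$ with $G^\top\lambda\ne0$, it is a zero of *all* players $i$ with $[G^\top\lambda]_i\neq0$.

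**Theorem 1.** Under Assumptions 1–3, let $z,w$ be as in Definition 2, and let $p$ maximize $w^\top x$ over $\mathcal X$. Consider any trajectory of (3) that starts at rest, has bounded state and satisfies (O1).

(i) If $x^0=p$, then $w^\top x(t)=w^\top p$ for all $t$.

(ii) Let $0<\varepsilon\le\varrho$ and $x^0=p+(\varepsilon/\varrho)(\bar x-p)$, so that $\mathbb B(x^0,\varepsilon)\subset\mathcal X$. If $w^\top(p-x^*)>\eta$, then
$$T_\eta\ge\frac1z\ln\frac1\varepsilon+\frac1z\ln\frac{\varrho\,(w^\top(p-x^*)-\eta)}{w^\top(p-\bar x)}.$$

*Proof.* By (5), $\frac d{dt}\pi^\top\xi=z\pi^\top\xi-w^\top x$. Since $\xi$ is bounded, $\pi^\top\xi^0=\int_0^\infty e^{-zt}w^\top x\,dt$. At a rest state, $z\pi^\top\xi^0=w^\top x^0$. Thus the slack $S=w^\top(p-x)\ge0$ satisfies
$$\int_0^\infty ze^{-zt}S(t)\,dt=S(0).$$
This gives (i). In (ii), the integral is at least $e^{-zT_\eta}(w^\top(p-x^*)-\eta)$, while $S(0)=(\varepsilon/\varrho)w^\top(p-\bar x)$. □

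## 4 Safe GNE seeking without blocking zeros

### 4.1 Coordinate transformation

The transformation of [7] can be read as making $x$ a moving average of a feasible signal, with the same kernel for all players. A general plant cannot produce such an average. We therefore also allow a correction in the recession cone.

Choose $a>0$ so small that all uncontrollable modes have real part at most $-a$, and the matrices in Assumption 3 have full row rank for $s\in[-a,0]$. Let $\Gamma_i$ place the controllable modes of player $i$ at $-a$, and put $A_c=A+B\Gamma$. Then
$$C(sI-A_c)^{-1}B=P\big(a/(s+a)\big)$$
for a block-diagonal *polynomial* matrix $P(\omega)$.

If $\vartheta>0$ and $w^\top P(\vartheta)=0$, then (5) holds with
$$z=a(1/\vartheta-1),\qquad\pi^\top=w^\top C(zI-A_c)^{-1}. \tag{6}$$
In particular, $P(\vartheta)$ has full row rank for $\vartheta\ge1$. Let $\mathcal M\subset\mathbb R^n[\omega]$ be the set of products of $P$ with polynomial vectors. By the Smith form, $\chi\,\mathbb R^n[\omega]\subset\mathcal M$ for a real polynomial $\chi$ whose roots are the points where $P$ loses row rank.

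To serve Section 5 as well, fix $\beta\in(0,z_*)$, allowing $\beta=\infty$ if $z_*=\infty$. Define
$$\vartheta_\beta=\frac a{a+\beta},\qquad\mathcal D=1-\frac1\beta\frac d{dt}.$$
Factor $\chi=\omega^{j_0}\chi_1\chi_2$, where $\chi_2$ collects the positive real roots $\vartheta\ge\vartheta_\beta$ and $\chi_1(0)\ne0$. By (6), the roots of $\chi_2$ correspond to zeros in $(0,\beta]$, which are not blocking.

The first lemma absorbs $\chi_1$ into a scalar filter. For $\beta=\infty$ it is Poincaré's classical theorem on multiples with nonnegative coefficients (cf. [14,15]).

**Lemma 3.** There are polynomials $\kappa_1,\kappa_2$ with nonnegative coefficients such that
$$\kappa=\kappa_1+\kappa_2\,\frac{\omega-\vartheta_\beta}{1-\vartheta_\beta}$$
is divisible by $\omega^{j_0}\chi_1$ and $\kappa(1)=1$.

*Proof.* It suffices to find a convex combination of the polynomials $\omega^j$ and $\omega^j(\omega-\vartheta_\beta)/(1-\vartheta_\beta)$, $j\ge0$, that is divisible by $\chi_1$, and to multiply it by $\omega^{j_0}$. Suppose there is none. By separation in the finite-dimensional space $\mathbb R[\omega]/(\chi_1)$, some nonzero linear functional $\ell$ is nonnegative on all of them. The numbers $\ell_j=\ell(\omega^j)$ are not all zero, and
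$$\ell_j\ge0,\qquad\ell_{j+1}\ge\vartheta_\beta\ell_j.$$

They obey the linear recurrence with characteristic polynomial $\chi_1$. Since $\chi_1(0)\neq0$, the series $\sum_j\ell_jt^j$ is a nonzero strictly proper rational function, and its poles are reciprocals of roots of $\chi_1$. Its radius of convergence $t_0$ is therefore finite and positive, and the second inequality gives $1/t_0\ge\vartheta_\beta$. By Pringsheim's theorem [20, Theorem IV.6], a power series with nonnegative coefficients is singular at its radius of convergence. So $1/t_0$ is a root of $\chi_1$, contrary to the definition of $\chi_2$. □

The second lemma absorbs $\chi_2$ into the recession cone. Write $\equiv$ for congruence modulo $\mathcal M_2=\mathcal M+\chi_2\mathbb R^n[\omega]$, and note that $\kappa\mathcal M_2\subset\mathcal M$.

**Lemma 4.** Every element of $\mathbb R^n[\omega]$ is congruent to an element of $\mathcal K[\omega]$.

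*Proof.* The image of $\mathcal K[\omega]$ in the finite-dimensional space $\mathbb R^n[\omega]/\mathcal M_2$ is a convex cone. If it is not the whole space, some nonzero linear functional $\ell$ vanishes on $\mathcal M_2$ and is nonpositive on $\mathcal K[\omega]$. Define $w_j$ by $\ell(\omega^jy)=w_j^\top y$ for $y\in\mathbb R^n$. Then $w_j\in\mathcal K^\circ$.

This nonzero sequence obeys the recurrence with characteristic polynomial $\chi_2$. It is therefore a finite sum of terms $j^k\vartheta^jw$, with $\vartheta>0$ a root of $\chi_2$ and $w\neq0$. Take the term with the largest $\vartheta$, and among those the largest $k$. Then, for each fixed $l$,
$$w_{j+l}/(j^k\vartheta^j)\to\vartheta^lw\qquad(j\to\infty),$$
so $w\in\mathcal K^\circ$. Write $P=\sum_lP_l\omega^l$. Since $\ell$ vanishes on the columns of $\omega^jP$, we have $\sum_lw_{j+l}^\top P_l=0$. In the limit, $w^\top P(\vartheta)=0$. By (6) this gives a blocking zero in $(0,\beta]$, a contradiction. □

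**Lemma 5.** There are polynomial matrices $E,U$, polynomial vectors $\psi,b$ and a constant block-diagonal matrix $U_0$ such that
$$\psi\pm E\mathbf e_l\in\mathcal K[\omega],\qquad l=1,\dots,n, \tag{7}$$
$$P\,(U_0+(1-\omega)U)=\kappa\,(I+(1-\omega)E),\qquad Pb=\kappa\psi. \tag{8}$$
If $\operatorname{int}\mathcal K\neq\emptyset$, one can take $U$ block diagonal and $\psi(0)\in\operatorname{int}\mathcal K$.

*Proof.* Since $\chi(1)\ne0$, multiplication by $1-\omega$ is invertible modulo $\mathcal M$ and modulo $\mathcal M_2$. By Lemma 4, there are $\psi_l^\pm\in\mathcal K[\omega]$ with $(1-\omega)\psi_l^\pm\equiv\mp\mathbf e_l$. Set
$$E\mathbf e_l=\tfrac12(\psi_l^+-\psi_l^-),\qquad\psi=\tfrac12\sum_l(\psi_l^++\psi_l^-).$$
Then (7) holds, and $\psi$ and the columns of $I+(1-\omega)E$ lie in $\mathcal M_2$. Their products with $\kappa$ lie in $\mathcal M$, which gives $b$.

Choose a block-diagonal $U_0$ with $P(1)U_0=I$. The columns of $\kappa(I+(1-\omega)E)-PU_0$ lie in $\mathcal M$ and vanish at $\omega=1$. Their quotients by $1-\omega$ thus lie in $\mathcal M$, which gives $U$.

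If $d\in\operatorname{int}\mathcal K$, take $\psi'\in\mathcal K[\omega]$ with $\psi'\equiv-d$, and define $E,\psi$ instead by
$$I+(1-\omega)E=\frac{\chi_2}{\chi_2(1)}I,\qquad\psi=c\,(d+\psi')\sum_{j=0}^{\deg\chi_2}\omega^j.$$
The coefficients of $\psi$ up to degree $\deg\chi_2$ lie in $cd+\mathcal K$, so (7) holds for large $c$. We obtain $b$ and $U$ as before. Since $P,U_0,E$ are block diagonal, the off-diagonal blocks of $U$ can be dropped. □

We now treat a vector signal $v$ and a scalar signal $\nu$, with past values $v^0,\nu^0$, as the new inputs. With $\delta=(1-\omega)v$, apply
$$u=u^0+\Gamma(\xi-\xi^0)+\omega^D\big[U_0(v-v^0)+U\delta+b(\nu-\nu^0)\big]. \tag{9}$$

**Lemma 6.** Let the plant start at rest with $x^0=v^0+\psi(1)\nu^0$, and suppose that at all times
$$v\in\mathcal X,\qquad\|\delta\|_1\le\nu. \tag{10}$$
If $\beta<\infty$, suppose also that $v,\nu$ are locally Lipschitz on $\mathbb R$ and that, almost everywhere,
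$$\mathcal Dv\in\mathcal X,\qquad\|\mathcal D\delta\|_1\le\mathcal D\nu. \tag{11}$$
Then (9) ensures (O1). The state is bounded if $v,\nu$ are, and for a constant $c$ depending only on the filters,
$$\|x(t)-x^*\|\le c\sup_{\tau\le t}e^{-a(t-\tau)/2}\big(\|v(\tau)-x^*\|+\nu(\tau)\big). \tag{12}$$

*Proof.* The bracket in (9) has past value zero. By (8) and $\kappa(1)=1$,
$$x=\omega^D\kappa\hat x,\qquad\hat x=v+E\delta+\psi\nu. \tag{13}$$
Let $E_j,\psi_j$ be the coefficients of $E,\psi$. By (7) and (10),
$$E_j\delta+\psi_j\nu=\sum_l|[\delta]_l|\,\big(\psi_j+\operatorname{sgn}([\delta]_l)E_j\mathbf e_l\big)+(\nu-\|\delta\|_1)\psi_j\in\mathcal K.$$
Applying $\omega^j$ and summing gives $\hat x\in\mathcal X+\mathcal K=\mathcal X$. In the same way, (11) gives $\mathcal D\hat x\in\mathcal X$.

By (1), $\kappa\hat x=\kappa_1\hat x+\kappa_2\omega\mathcal D\hat x$. The coefficients of $\kappa_1$ and $\kappa_2$ are nonnegative and together sum to one, so $x\in\mathcal X$. Boundedness holds because $A_c$ is Hurwitz. Finally, (12) follows from
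$$x-x^*=\omega^D\kappa\big[(I+(1-\omega)E)(v-x^*)+\psi\nu\big],$$
since each lag at most doubles the weighted supremum in (12). □

**Remark 2.** A CBF condition has the form $v+\dot v/\alpha\in\mathcal X$ and limits how fast the slack may *shrink*. The condition $v-\dot v/\beta\in\mathcal X$ in (11) is its mirror image and limits how fast the slack may *grow*.

### 4.2 Distributed algorithm design

Let $z_*=\infty$ and take $\beta=\infty$. Give the reference the past values $r=x^0$ and $\rho=0$. Player $i$ applies its block of (9) with
$$\tilde\rho=\omega^D\sum_j\rho_j,\qquad v_i=\bar x_i+\frac{\omega^Dr_i-\bar x_i}{1+\tilde\rho/\varrho},\qquad\nu=\sum_j\|\delta_j\|_1. \tag{14}$$
Here $v^0=x^0$ and $\nu^0=0$. The only nonlocal signals that a player needs are $\tilde\rho$, $\omega^D\delta$ and $\omega^D\nu$, and Lemma 1 provides them.

**Remark 3.** If $G$ has full row rank, as assumed in [7], then $\operatorname{int}\mathcal K\neq\emptyset$. In that case $U$ is block diagonal, and only two scalar signals are relayed.

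### 4.3 Convergence analysis

**Theorem 2.** Under Assumptions 1 and 3, the following are equivalent.

(i) There is no blocking zero.

(ii) For every game satisfying Assumption 2 and every feasible rest state, some input achieves (O1) and (O2).

(iii) One controller achieves (O1)–(O3) for all such games and rest states.

Under (i), the controller (4), (9), (14) has property (iii). Moreover, (9), (14) ensures (O1) for every reference, and (O2) for every convergent reference.

*Proof.* Clearly (iii) implies (ii). Suppose there is a blocking zero. Take $J_i=\frac12\|x_i-\bar x_i\|^2$ and $x^0=p$. Then $x^*=\bar x$ and $w^\top\bar x<w^\top p$, so Theorem 1(i) rules out (ii).

Now assume (i). The distance to $\mathcal X$ is a convex function, so
$$\operatorname{dist}(\omega^Dr,\mathcal X)\le\omega^D\operatorname{dist}(r,\mathcal X)\le\tilde\rho .$$
Applying (2) with $\varsigma=1/(1+\tilde\rho/\varrho)$ gives $v\in\mathcal X$. Since $\nu=\|\delta\|_1$, Lemma 6 gives (O1). For a convergent reference, $v\to x^*$ and $\nu\to0$, so Lemma 6 gives (O2). Lemmas 1 and 2 complete (iii). □

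Safety thus persists if the costs change during operation. Two consequences follow. The first removes the requirement of starting at rest.

**Corollary 1.** Under Assumptions 1–3, let $z_*=\infty$ and $\operatorname{int}\mathcal K\ne\emptyset$. For every compact set $\Xi$ of states with $C\Xi\subset\operatorname{int}\mathcal X$, one controller achieves (O1)–(O3) from all $\xi(0)\in\Xi$.

*Proof.* Fix the reference (4). Each player chooses a rest pair $(\xi_i^0,u_i^0)$ with output $x_i(0)$, depending linearly on $x_i(0)$. Let $y(t)=e^{-at/2}$ for $t\ge0$, with past value zero; each player generates it with one extra state. Add $cy$ to $\nu$ in (14). By superposition,
$$x=x^{\rm r}+f+c\,\omega^D\kappa\psi y,\qquad f(t)=Ce^{A_ct}(\xi(0)-\xi^0),$$
where $x^{\rm r}\in\mathcal X$ is the response in Theorem 2. We have $f(0)=0$ and $\|f\|\le c'y$ uniformly on $\Xi$.

The last term lies in $c\varphi\psi(0)+\mathcal K$, where $\varphi=\omega^D\kappa y$. The kernel of $\omega^D\kappa$ is positive, so $\varphi/y$ is positive and increasing for $t>0$. By continuity and compactness, there is $t_1>0$ with $x^{\rm r}+f\in\mathcal X$ on $[0,t_1]$ for all $\xi(0)\in\Xi$. Since $\psi(0)\in\operatorname{int}\mathcal K$, a large $c$ gives $f+c\varphi\psi(0)\in\mathcal K$ for all $t\ge t_1$. Hence (O1) holds. The added terms decay, so (O2) holds too. □

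The second concerns feedback optimization, where gradients are available only at the decisions actually played.

**Corollary 2.** Under Assumptions 1–3, let $z_*=\infty$ and let $\mathcal X$ be known to all players. Use (9), (14) with $\rho=0$ and
$$r=\Pi(\omega^Dy),\qquad\dot y_i=\alpha\big(x_i-\mu\theta^{-2}\nabla_{x_i}J_i(x)-y_i\big)\qquad(t\ge0),$$
where $y=0$ for $t\le0$. For all sufficiently small $\alpha>0$, (O1)–(O3) hold from every feasible rest state, and $x\to x^*$ exponentially.

*Proof.* The closed loop is globally Lipschitz, and Theorem 2 gives (O1). The map $\Phi=I-\mu\theta^{-2}F$ is Lipschitz with constant $k=\sqrt{1-\mu^2/\theta^2}<1$, and $y^*=\Phi(x^*)$ satisfies $\Pi y^*=x^*$. Take $\alpha\le a$ and define
$$\Delta=x-\Pi y,\qquad|f|_t=\sup_{\tau\le t}e^{\alpha(1-k)\tau/2}\|f(\tau)\|.$$
Then $|\omega f|_t\le2|f|_t$.

Here $v=\omega^Dr$, and $1-\omega$ divides $\omega^{2D}\kappa-1$. So (13) bounds $|x-r|_t$ by a multiple of $|(1-\omega)r|_t$. The signal $r$ differs from the locally Lipschitz signal $\Pi(\omega^Dy)$ only by a constant on $t<0$. Using (1) and the nonexpansiveness of $\Pi$, we get
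$$|\Delta|_t\le c\,\big(\|x^0-\Pi0\|+|\dot y|_t\big),$$
with $c$ independent of $\alpha$ and $x^0$. From $\dot y=\alpha(\Phi(\Pi y+\Delta)-y)$ we get
$$|y-y^*|_t\le\|y^*\|+\tfrac2{1-k}|\Delta|_t,\qquad|\dot y|_t\le\alpha\big(2|y-y^*|_t+|\Delta|_t\big).$$
If $5c\alpha<1-k$, these inequalities bound $|\Delta|_t$ and $|y-y^*|_t$ uniformly in $t$. Since $\|x-x^*\|\le\|\Delta\|+\|y-y^*\|$, the claim follows. □

## 5 Safe GNE seeking with blocking zeros

### 5.1 Distributed algorithm design

With a blocking zero, slack cannot be created on demand. The players therefore keep a reserve of slack, let it grow at a limited rate when they need to move, and release it as they converge.

Suppose that the plant starts at rest and that, for known $R>0$ and $\varepsilon\in(0,1]$,
$$\mathbb B(x^0,\varepsilon)\subset\mathcal X,\qquad\|x_i^0-\bar x_i\|\le R,\qquad\|r_i(t)-\bar x_i\|\le R. \tag{15}$$
If $R\ge\|x^*-\bar x\|$, any convergent reference can be made to obey the last bound: project $r_i$ onto the ball and add the displacement to $\rho_i$.

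Choose $\gamma\in(0,z_*)$ and $\beta\in(\gamma,z_*)$, and set $\gamma'=\min\{\gamma/(2N),a/2\}$. With $d_i=\rho_i+\|r_i-q_i\|$, player $i$ runs
$$\begin{aligned}\dot q_i&=\operatorname{sat}_{\sigma_i}(r_i-q_i),\\ \dot\sigma_i&=\min\Big\{\gamma\sigma_i,\ d_i-\gamma'\sigma_i+2N\gamma\max_{j\in\mathcal N_i}[\sigma_j-\sigma_i]_+\Big\}.\end{aligned} \tag{16}$$
It applies (9) with
$$m=\omega^D\sigma_1,\qquad\varsigma=\frac1{1+Mm},\qquad v_i=\bar x_i+\varsigma(q_i-\bar x_i),\qquad\nu=M'm, \tag{17}$$
where the gains $M,M'$ are fixed below. The initial values, which are also the past values, are
$$\sigma_i(0)=\sigma^0=c_0\varepsilon,\qquad q(0)=\bar x+(1+M\sigma^0)\big(x^0-M'\sigma^0\psi(1)-\bar x\big). \tag{18}$$
Here $1/c_0=1+MR_1+(1+M)M'\|\psi(1)\|$ and $R_1=\sqrt N(R+1)$. Every player obtains $m$ by applying Lemma 1 to $\sigma_1-\sigma^0$.

The choice (18) gives $x^0=v^0+\psi(1)\nu^0$ and $\|q(0)-x^0\|\le\varepsilon$, so $q(0)\in\mathcal X$. Since $q_i$ always moves toward $r_i$, it stays in $\mathbb B(\bar x_i,R+1)$. Thus $\|q-\bar x\|\le R_1$.

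**Remark 4.** Tying the speed of a set-point to a margin is the idea of the explicit reference governor [11]. In (16), however, no player observes the true margin, and $q$ may leave $\mathcal X$. The next lemma shows that the reserve nevertheless dominates the violation.

### 5.2 Convergence analysis

**Lemma 7.** There is a constant $c_1$, depending only on $N,\gamma,a,D$, such that
$$-\gamma'm\le\dot m\le\gamma m,\qquad\operatorname{dist}(q,\mathcal X)+\|\dot q\|\le c_1m. \tag{19}$$

*Proof.* By (16), $-\gamma'\sigma_i\le\dot\sigma_i\le\gamma\sigma_i$. Applying $\omega^D$ gives the bounds on $\dot m$. Also, $\sigma_1(t-\tau)\ge e^{-\gamma\tau}\sigma_1(t)$ gives $\sigma_1\le(1+\gamma/a)^Dm$.

If $\sigma_j>(1+1/N)\sigma_i$ for some $j\in\mathcal N_i$, then $\dot\sigma_i=\gamma\sigma_i$, so $\sigma_j/\sigma_i$ does not increase. The ratios start at one. Hence they never exceed $1+1/N$ between neighbors, nor $3$ between any two players.

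Let $\bar\sigma$ be the geometric mean of the $\sigma_i$, so that $\|\dot q\|\le3N\bar\sigma$. Call a time *quiet* if $d_i\le2\gamma\sigma_i$ for all $i$. At a quiet time,
$$\operatorname{dist}(q,\mathcal X)\le\sum_id_i\le6N\gamma\bar\sigma.$$
At any other time, some $\sigma_i$ grows at rate $\gamma$, while the others decay at rate at most $\gamma/(2N)$. Then $\dot{\bar\sigma}\ge\gamma\bar\sigma/(2N)$, and so $\|\dot q\|\le(6N^2/\gamma)\dot{\bar\sigma}$.

Integrate this inequality from the supremum of the quiet times in $[0,t]$, or from $0$ if there are none. By continuity of $q$ and $\bar\sigma$,
$$\operatorname{dist}(q(t),\mathcal X)\le\max\{6N\gamma,\,6N^2/\gamma\}\,\bar\sigma(t).$$
Since $\bar\sigma\le3\sigma_1$, this proves (19). □

**Lemma 8.** Fix a convergent reference and $\eta>0$. Then $m$ is bounded, and $\|q-x^*\|+m\le\eta$ for all $t\ge\gamma^{-1}\ln(1/\sigma^0)+O(1)$. The bound on $m$ and the $O(1)$ term do not depend on $\varepsilon$ or $x^0$.

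*Proof.* The coupling term in (16) vanishes for the largest $\sigma_i$, so almost everywhere
$$\dot\sigma_{\max}\le\max_id_i-\gamma'\sigma_{\max}. \tag{20}$$
The $d_i$ are uniformly bounded and $\sigma^0\le1$. Hence $\sigma$ and $m$ are uniformly bounded.

Given $\eta_1>0$, take $t_0$ after which $\|r_i-x_i^*\|\le\eta_1$ and $\rho_i\le\eta_1$ for all $i$. Let $f=\|q_i-x_i^*\|$. While $t\ge t_0$ and $f\ge2\eta_1$, we have
$$\eta_1\le\|r_i-q_i\|\le\tfrac32f,\qquad(q_i-x_i^*)^\top(r_i-q_i)\le-\tfrac12f^2 .$$
Therefore $\dot f\le-\frac13\min\{\sigma_i,\eta_1\}$. In addition, $\dot\sigma_i=\gamma\sigma_i$ whenever $\sigma_i\le\eta_1/(2\gamma)$.

Since $\sigma_i(t_0)\ge\sigma^0e^{-\gamma't_0}$, either $f$ reaches $2\eta_1$ or $\sigma_i$ reaches $\eta_1/(2\gamma)$ by time $\gamma^{-1}\ln(1/\sigma^0)+O(1)$. In the second case $f$ reaches $2\eta_1$ after a further time $O(1)$. From then on, $f\le2\eta_1$ and $d_i\le4\eta_1$. Once this holds for all players, (20) gives $m\le6\eta_1/\gamma'$ after a further time $O(1)$. Choose $\eta_1$ small. □

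**Theorem 3.** Let Assumptions 1–3 hold. For every $\gamma\in(0,z_*)$ and $R>0$ there are gains $M,M'$ such that, under (15), the distributed controller (9), (16)–(18) ensures (O1) for every reference. For every convergent reference it also ensures (O2), and for every $\eta>0$,
$$T_\eta\le\frac1\gamma\ln\frac1\varepsilon+O(1), \tag{21}$$
with the $O(1)$ term independent of $\varepsilon$ and $x^0$.

Suppose further that $z_*<\infty$. Let $w,p,\eta$ be as in Theorem 1(ii) for $z=z_*$, and let $R\ge\max\{\|p-\bar x\|,\|x^*-\bar x\|\}$. Then the least settling time that can be guaranteed, subject to (O1) and (O2), from all rest states satisfying (15) is
$$\Big(\frac1{z_*}+o(1)\Big)\ln\frac1\varepsilon\qquad(\varepsilon\to0),$$
whether or not (O3) is imposed.

*Proof.* We verify (10) and (11). Let $k=1-\gamma/\beta>0$, and note that $1-\varsigma=Mm\varsigma$. Differentiating (17),
$$\mathcal Dv=\bar x+\varsigma'(q-\bar x)-\frac{\varsigma\dot q}\beta,\qquad\varsigma'=\varsigma+\varsigma(1-\varsigma)\frac{\dot m}{\beta m}.$$
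By (19), $0\le\varsigma'\le2\varsigma$ and $1-\varsigma'\ge kMm\varsigma$. Also,
$$\varsigma'\operatorname{dist}(q,\mathcal X)+\varsigma\|\dot q\|/\beta\le(2+1/\beta)c_1m\varsigma.$$
With $M=(2+1/\beta)c_1/(k\varrho)$, fact (2) gives $\mathcal Dv\in\mathcal X$. Since $M\varrho\ge c_1$, it also gives $v\in\mathcal X$.

Next, (19) yields
$$\|\dot v\|\le c_2m\varsigma,\qquad c_2=c_1+M\gamma R_1. \tag{22}$$
The signal $m$ decays at rate at most $a/2$, so $\omega m\le2m$. From $\delta=a^{-1}\omega\dot v$ and $\dot\delta=(1-\omega)\dot v$ we get $\|\delta\|\le2c_2m/a$ and $\|\dot\delta\|\le3c_2m$. Since $\mathcal D\nu\ge kM'm$, the choice $M'=\sqrt n\,c_2(2/a+3/\beta)/k$ completes (10) and (11). Lemma 6 gives (O1).

Furthermore,
$$\|v-x^*\|+\nu\le\|q-x^*\|+(MR_1+M')m.$$
Lemmas 6 and 8 now give (O2) and (21). For the last statement, the lower bound is Theorem 1(ii). The upper bound follows from (21) with the reference (4), because $\gamma<z_*$ is arbitrary. □

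## 6 Equilibrium seeking with nonlinear players

Now let player $i$ be a nonlinear system equipped with its own set-point controller:
$$\dot\xi_i=f_i(\xi_i,v_i),\qquad x_i=h_i(\xi_i).$$

**Assumption 4.** There are $a,c_3,c_4>0$ with the following property. Suppose player $i$ starts at the rest state for the set-point $v_i(0)$, and that $\|v_i-\bar x_i\|\le R+1$ and $\|\dot v_i\|\le c_4$ at all times. Then $\xi_i$ is bounded and
$$\|x_i(t)-v_i(t)\|\le c_3\int_0^tae^{-a(t-\tau)}\|\dot v_i(\tau)\|\,d\tau.$$

This is the usual estimate for a smooth family of uniformly exponentially stable equilibria with zero steady-state error [21, Section 9.6]. The design uses only the three constants and no model.

**Theorem 4.** Under Assumptions 1, 2 and 4, there are $\gamma,M>0$ such that, under (15), the set-points (16)–(18) with $M'=0$ ensure (O1) for every reference. For every convergent reference they also ensure (O2) and (21).

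*Proof.* Lemmas 7 and 8 and the bound (22) do not involve the plant. Choose first $\gamma$, and then $M$, so that
$$\gamma R_1\le\min\Big\{\frac{c_4}2,\frac\varrho{4c_3}\Big\},\qquad M\ge\max\Big\{\frac{2c_1}{c_4},\frac{2c_1(1+2c_3)}\varrho\Big\}.$$
Since $m\varsigma\le1/M$, (22) gives $\|\dot v\|\le c_4$, so Assumption 4 applies.

The logarithmic derivative of $m\varsigma$ is $\varsigma\dot m/m\ge-a/2$. Hence $\omega(m\varsigma)\le2m\varsigma$, and Minkowski's inequality gives $\|x-v\|\le2c_3c_2m\varsigma$. Therefore
$$\varsigma\operatorname{dist}(q,\mathcal X)+\|x-v\|\le\big(c_1(1+2c_3)+2c_3M\gamma R_1\big)m\varsigma\le(1-\varsigma)\varrho,$$
and (2) gives (O1). Finally, $\|x-x^*\|\le\|q-x^*\|+(MR_1+2c_3c_2)m$, so Lemma 8 gives the remaining claims. □

## 7 Examples

### 7.1 Cournot game with inverse response

Consider producers with transfer functions $(1-s/z_i)/(s+1)^2$, $z_i>0$, and a market capacity $\sum_ix_i\le H$. By Remark 1, there is a blocking zero exactly when all $z_i$ coincide. Identical producers resting at full capacity can never safely reduce their total output. Any mismatch between their zeros removes the obstruction.

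For instance, take $N=2$, $z_1=1$, $z_2=3$ and $a=1$. Then $P=\omega\operatorname{diag}\{2\omega-1,(4\omega-1)/3\}$. Use (9) with $\Gamma=0$, $U_0=I$, $U=0$, $b=(4,-6)^\top$ and $\nu=|\delta_1|+|\delta_2|$. For every feasible signal $v$,
$$x_1+x_2=\omega^{D+1}\big[v_1+v_2-2\delta_1-\tfrac43\delta_2-2\nu\big]\le H.$$
If $H>0$ and the constraints $x_i\ge0$ are added, then $\mathcal X$ is compact and $z_*=\min_iz_i$.

### 7.2 Complex unstable zeros

Let every player have the transfer function $(s^2-2s+5)/(5(s+1)^3)$, with unstable zeros $1\pm2\mathrm i$. For $a=1$ this equals $\omega(1-4\omega+8\omega^2)/5$. The prefilter $(1+4\omega+8\omega^2)/13$ turns it into the average $\kappa=\omega(1+64\omega^4)/65$. These nonminimum-phase players can therefore seek the v-GNE safely under every constraint set satisfying Assumption 1.

## 8 Conclusion

We showed that safe GNE seeking with linear players is governed by one number, the smallest blocking zero $z_*$. Seeking is possible from every feasible rest state exactly when $z_*=\infty$. Otherwise, $1/z_*$ is the exact constant in the worst-case logarithmic settling time. Distributed controllers match a central planner in both statements. Nonlinear players can seek the exact v-GNE safely from strictly feasible rest states.

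The designs use a spanning tree and a known Slater point, and the linear designs use filters computed offline from exact models. We have not treated disturbances or input bounds. For nonlinear players, an exact condition for starting on the boundary remains open.
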